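\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Negative Association and Optimal Mixing\\ for All Monotone Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a non-negative monotone submodular function, and choose a set $S$ of size $d$ with probability proportional to $f(S)$. This distribution is log-concave for coverage-like functions, but not in general. We prove that it is always negatively associated, and that its down-up walk always has spectral gap at least $1/(13d)$ and mixing time $O(d\log d)$. Both statements hold under arbitrary external fields. We also determine all positive measures that stay Rayleigh when multiplied by an arbitrary monotone submodular function.
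\end{abstract}

\section{Introduction}

The \emph{generating polynomial} of a set function $f:2^{[n]}\to\R_{\geq0}$ is $p_f(z)=\sum_S f(S)z^S$, where $z^S=\prod_{i\in S}z_i$. We write $p_f^{(d)}$ for its homogeneous part of degree $d$. Together with an \emph{external field} $\lambda\in\R^n_{>0}$, this part defines the probability distribution
\begin{equation}\label{eq:nu}
\nu(S)=\frac{f(S)\lambda^S}{p_f^{(d)}(\lambda)},\qquad |S|=d .
\end{equation}
The \emph{down-up walk} for $\nu$ deletes a uniformly random element of the current set, and then inserts an element with probability proportional to the weight of the resulting set.

Much of what is known about such distributions comes from two properties of the polynomial. If $p_f^{(d)}$ is log-concave on the positive orthant, the walk has spectral gap at least $1/d$ and mixes in $O(d\log d)$ steps \cite{ALOV19,CGM19,ALOVV21}. If it is real stable, then $\nu$ is called \emph{strongly Rayleigh}. In this case the polynomial is log-concave, and in addition $\nu$ is negatively associated \cite{BBL09}. Log-concavity alone does not even give negative correlation, as some matroids show \cite{SW75}.

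Abdolazimi and Oveis Gharan asked which submodular functions have log-concave polynomials. They introduced the 2-coverage functions and proved the following.

\begin{theorem}[\cite{AO23}]\label{thm:AO}
If $f$ is 2-coverage, then every $p_f^{(d)}$ is log-concave. This applies to linear functions with non-negative weights, to coverage functions, and to sums of matroid rank functions. On the other hand, there is a non-negative monotone submodular $f$ for which $p_f^{(2)}$ is not log-concave.
\end{theorem}

They deduced optimal mixing for 2-coverage functions, and their counterexample shows that this argument cannot reach all monotone submodular functions. It leaves a natural question. Which of the probabilistic conclusions of the polynomial method follow from submodularity alone?

\paragraph{Our Contribution.}
We show that both of the conclusions above do.

\begin{theorem}\label{thm:intro}
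Let $f:2^{[n]}\to\R_{\geq0}$ be monotone, submodular and not identically zero. Let $2\leq d\leq n$ and $\lambda\in\R^n_{>0}$, and define $\nu$ by \eqref{eq:nu}.
\begin{enumerate}
\item[(i)] The distribution $\nu$ is negatively associated.
\item[(ii)] The down-up walk has spectral gap at least $1/(13d)$. From any set in the support of $\nu$ it mixes in $O(d\log d)$ steps, where the constant is absolute.
\end{enumerate}
\end{theorem}

To our knowledge (i) is new even for coverage functions, whose distributions need not be strongly Rayleigh. Part (ii) extends the sampling result of \cite{AO23} to budget-additive functions, joint entropies and all other polymatroid rank functions. Both bounds in (ii) are optimal up to constants, already for constant $f$ and $n\geq 2d$.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
 & real stable & log-concave & neg.\ associated & $O(d\log d)$ mixing\\ \hline
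coverage functions & no & yes \cite{AO23} & \textbf{yes} & yes \cite{AO23}\\
monotone submodular & no & no \cite{AO23} & \textbf{yes} & \textbf{yes}
\end{tabular}
\caption{Summary of results. The bold entries are Theorem~\ref{thm:intro}.}
\end{table}

We prove (i) in a stronger form, in which the constraint $|S|=d$ is replaced by any log-concave weight on $|S|$. For constant $f$, that statement is due to Pemantle \cite{Pem00}. We then show that no other positive base measure has this property.

The content of (ii) is the optimal rate. Since $f$ is within a factor $d$ of a linear function on sets of size $d$, a direct comparison gives a spectral gap of $1/d^2$. The general theorems that go beyond log-concavity do not give (ii), even when combined with (i). Hermon and Salez \cite{HS23} obtain $O(dn\log\log(1/\nu(S_0)))$ steps for a Metropolis chain started at $S_0$. Fractional log-concavity with exponent $1/2$ gives a modified log-Sobolev constant $\Omega(d^{-2})$ for the walk that exchanges two elements at a time \cite{AASV21,AJKPV22,Ana26}. Other work studies weights that are \emph{exponentials} of submodular functions, under weak interaction \cite{GHK15} or gross substitutes \cite{ACDEHW26} hypotheses. That is a different model.

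Our proofs borrow several ideas. The passage from pairwise correlation to negative association is due to Feder and Mihail \cite{FM92}. Splitting a chain along couplings comes from \cite{JSTV04,HS23}, the use of Hardy's inequality for chains indexed by a line from \cite{Mic99}, and the warm start argument from \cite{ALOVV21}.

\section{Preliminaries}

We write $S+v$ and $S-u$ for $S\cup\{v\}$ and $S\setminus\{u\}$. For a random set $S$, the indicator of $i\in S$ is $X_i$. We do not assume that $f(\emptyset)=0$.

\subsection{Submodular Functions}

A function $f$ is \emph{monotone submodular} if, for every $v$, the marginal $f(S+v)-f(S)$ is non-negative and non-increasing in $S\subseteq[n]-v$. These properties pass to restrictions of $f$ and to the contractions $S\mapsto f(\tau\cup S)$. The next fact says that such functions are self-bounding in the sense of \cite{BLM00}. It follows by adding the elements of $S$ one at a time.

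\begin{fact}\label{fact:self}
If $f\geq0$ is monotone submodular, then for every non-empty $S$,
\[
\sum_{u\in S}\bigl(f(S)-f(S-u)\bigr)\leq f(S)\leq\sum_{u\in S}f(\{u\})\leq|S|\,f(S).
\]
\end{fact}

\subsection{Negative Dependence}

For a multiaffine polynomial $p$ with non-negative coefficients, put $\Delta_{ij}p=\partial_ip\,\partial_jp-p\,\partial_i\partial_jp$. If $S$ is drawn from the coefficients of $p$ under the field $\lambda$, then
\[
\Cov(X_i,X_j)=-\lambda_i\lambda_j\,\Delta_{ij}p(\lambda)/p(\lambda)^2\qquad(i\neq j).
\]
We call $p$, or its coefficient function, \emph{Rayleigh} if these covariances are non-positive for all $\lambda$. By taking limits of fields, they then remain non-positive after conditioning on the values of some coordinates.

A distribution is \emph{negatively associated} if $\Cov(g,h)\leq0$ for all increasing $g,h$ that depend on disjoint sets of coordinates. We use the following form of the Feder--Mihail theorem.

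\begin{theorem}[{\cite{FM92}; see \cite[Theorem 13(a)]{KN10}}]\label{thm:FM}
Consider a class of distributions on subsets that is closed under conditioning on the value of a coordinate. Suppose every member satisfies $\Cov(X_i,X_j)\leq0$ for $i\neq j$, and $\Cov(|S|,g)\geq0$ for all increasing $g$. Then every member is negatively associated.
\end{theorem}

\subsection{Random Walks and Log-Concave Polynomials}

Let $\mu$ and $\rho$ be distributions on sets of size $d$. We write $\mu[T]=\Pr_\mu[T\subseteq S]$, and $\mu_T$ for the law of $S$ given $T\subseteq S$. Relative entropy is denoted by $\cD$. Define
\[
\cV_\mu(g)=\sum_{|T|=d-1}\mu[T]\Var_{\mu_T}(g),\qquad
\cH_\mu(\rho)=\sum_{|T|=d-1}\rho[T]\,\cD(\rho_T\|\mu_T).
\]
Sums of this kind can be rearranged by the identity
\begin{equation}\label{eq:sum}
\sum_{|T|=d-1}\mu[T]\,\E_{\mu_T}F(T,S)=\E_\mu\sum_{u\in S}F(S-u,S).
\end{equation}

The down-up walk $P$ for $\mu$ is reversible and positive semidefinite, and its Dirichlet form is $\cV_\mu/d$. The chain rule and the data processing inequality give
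\begin{equation}\label{eq:step}
\cD(\rho P\|\mu)\leq\cD(\rho\|\mu)-\cH_\mu(\rho)/d .
\end{equation}
Let $t_{\rm mix}(\epsilon)$ be the least $t$ such that $P^t(S_0,\cdot)$ is within $\epsilon$ of $\mu$ in total variation for every $S_0$ in the support. Recall that $t_{\rm mix}(\epsilon)\leq\lceil\log_2(1/\epsilon)\rceil\,t_{\rm mix}(1/4)$.

We call $\mu$ log-concave if its generating polynomial is. This property is preserved by external fields, and it holds for the uniform distribution on sets of size $d$.

\begin{theorem}[\cite{ALOV19,CGM19}]\label{thm:LC}
If $\mu$ is log-concave, then $\Var_\mu(g)\leq\cV_\mu(g)$ for all $g$, and $\cD(\rho\|\mu)\leq\cH_\mu(\rho)$ for all $\rho$ supported on the support of $\mu$.
\end{theorem}

For a multiaffine $p$ and $0<\alpha\leq1$, we write $p(z^\alpha)$ for $p(z_1^\alpha,\dots,z_n^\alpha)$. The Hessian of $\log p(z^\alpha)$ is congruent to $\alpha^2\Cov(X)-\alpha\diag(\E X)$, computed under the field $z^\alpha$. Hence, as in \cite{AASV21},
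\begin{equation}\label{eq:FLC}
p(z^\alpha)\text{ is log-concave}\iff\alpha\Cov(X)\preceq\diag(\E X)\text{ under every field.}
\end{equation}

\section{Main Contributions}

\begin{definition}
A \emph{rescaled product weight} is a function $\mu(S)=c_{|S|}\lambda^S$, where $\lambda\in\R^n_{>0}$ and $c_0,\dots,c_n$ is a non-negative log-concave sequence without internal zeros.
\end{definition}

Examples are product measures, and product measures conditioned on $|S|$ lying in an interval. Our first theorem is proved in Section~\ref{sec:NA}.

\begin{theorem}\label{thm:NA}
Let $f\geq0$ be monotone submodular and let $\mu$ be a rescaled product weight, with $f\mu$ not identically zero.
\begin{enumerate}
\item[(i)] For $i\neq j$, all coefficients of $\Delta_{ij}p_{f\mu}$ are non-negative. In particular $f\mu$ is Rayleigh.
\item[(ii)] The distribution proportional to $f\mu$ is negatively associated, also after conditioning on any coordinates.
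\item[(iii)] The distributions \eqref{eq:nu} increase stochastically with $d$.
\end{enumerate}
\end{theorem}

The smallest homogeneous case of (i) is Ptolemy's inequality for polymatroids, and so for joint entropies:
\[
f(\{1,2\})f(\{3,4\})\leq f(\{1,3\})f(\{2,4\})+f(\{1,4\})f(\{2,3\}).
\]
The theorem has a converse in each of its two arguments.

\begin{proposition}\label{prop:converse}
\begin{enumerate}
\item[(i)] Let $\mu:2^{[n]}\to\R_{>0}$. Then $f\mu$ is Rayleigh for every monotone submodular $f\geq 0$ if and only if $\mu$ is a rescaled product weight.
\item[(ii)] Let $f\geq0$ be monotone. Then $f+t$ is Rayleigh for every constant $t\geq0$ if and only if $f$ is submodular.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:SCP}
Let $f$ and $\nu$ be as in Theorem~\ref{thm:intro}.
\begin{enumerate}
\item[(i)] If $0<\E X_i<1$, one can couple $S\sim\nu(\cdot\mid X_i=1)$ and $S'\sim\nu(\cdot\mid X_i=0)$ so that $S-i\subset S'$.
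\item[(ii)] If $g$ is $1$-Lipschitz for the Hamming distance, then $\Pr_\nu[g\geq\E g+t]\leq e^{-t^2/(8d)}$ for $t\geq0$.
\item[(iii)] The function $p_f^{(d)}(z^{1/2})$ is log-concave.
\end{enumerate}
\end{corollary}

The two halves of our second theorem are proved in Sections~\ref{sec:gap} and~\ref{sec:mix}.

\begin{theorem}\label{thm:mix}
Let $f$ and $\nu$ be as in Theorem~\ref{thm:intro}. Then $\Var_\nu(g)\leq13\,\cV_\nu(g)$ for all $g$. Moreover, the down-up walk satisfies $t_{\rm mix}(\epsilon)=O(d\log d\cdot\log(1/\epsilon))$ for $0<\epsilon\leq1/4$.
\end{theorem}

For constant $\epsilon$ this matches the log-concave case. We do not recover the finer dependence $O(d\log(d/\epsilon))$ on the error that is known there \cite{ALOVV21}.

\section{Negative Association of Submodular Weights}\label{sec:NA}

\begin{proof}[Proof of Theorem~\ref{thm:NA}(i)]
A field only rescales the variables, so assume $\mu(S)=c_{|S|}$. Write $p_{f\mu}=p_0+z_ip_i+z_jp_j+z_iz_jp_{ij}$, where the four polynomials involve neither $z_i$ nor $z_j$. Then $\Delta_{ij}p_{f\mu}=p_ip_j-p_0p_{ij}$. Each of its monomials is $(z^\tau)^2z^U$ for disjoint sets $\tau,U\subseteq[n]\setminus\{i,j\}$. After replacing $f$ by $f(\tau\cup\cdot)$ and $c_k$ by $c_{k+|\tau|}$, we may take $\tau=\emptyset$.

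Put $m=|U|$, and $\bar A=U\setminus A$ for $A\subseteq U$. Define
\[
\gamma_k=c_{k+1}c_{m-k+1}\quad(0\leq k\leq m+1),\qquad
N_k=\sum_{A\subseteq U,\ |A|=k}f(A+i+j)f(\bar A)\quad(0\leq k\leq m).
\]
We have $\gamma_k=\gamma_{m-k}$ for $0\leq k\leq m$. By log-concavity of $c$, the number $\gamma_k$ does not increase as $k$ moves away from $m/2$. The coefficient of $z^U$ equals
\begin{equation}\label{eq:coef}
\sum_{A\subseteq U}\gamma_{|A|}f(A+i)f(\bar A+j)-\sum_{k=0}^m\gamma_{k+1}N_k .
\end{equation}

We first move $j$ to the side of $i$. The marginals $a(A)=f(A+i)-f(A)$ and $b(A)=f(A+j)-f(A)$ are non-negative, so
\[
f(A+i)f(\bar A+j)\geq f(A)f(\bar A)+a(A)f(\bar A)+f(A)b(\bar A).
\]
Multiply by $\gamma_{|A|}$ and sum over $A$. In the last term we may exchange $A$ and $\bar A$, by the symmetry of $\gamma$. Submodularity gives $f(A)+a(A)+b(A)\geq f(A+i+j)$. Hence the first sum in \eqref{eq:coef} is at least $\sum_k\gamma_kN_k$. It remains to prove
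\begin{equation}\label{eq:beta}
\sum_{k=0}^m\beta_kN_k\geq0,\qquad\text{where }\beta_k=\gamma_k-\gamma_{k+1}.
\end{equation}

For $0\leq k\leq m-1$, monotonicity and Fact~\ref{fact:self} give
\begin{align*}
(k+1)N_{k+1}&=\sum_{|A|=k}\sum_{u\in\bar A}f(A+u+i+j)f(\bar A-u)\\
&\geq\sum_{|A|=k}f(A+i+j)\sum_{u\in\bar A}f(\bar A-u)\ \geq\ (m-k-1)N_k .
\end{align*}
So $N_k/\binom{m-1}{k}$ is non-decreasing for $0\leq k\leq m-1$. In particular, $N_k\geq N_{m-1-k}$ when $(m-1)/2\leq k\leq m-1$. Also $\beta_k\geq0$ for $k\geq(m-1)/2$, and $\beta_{m-1-k}=-\beta_k$ for $0\leq k\leq m-1$. The sum in \eqref{eq:beta} therefore equals
\[
\beta_mN_m+\sum_{(m-1)/2<k\leq m-1}\beta_k\,(N_k-N_{m-1-k}),
\]
and every term is non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:NA}(ii) and (iii)]
Conditioning on a coordinate restricts or contracts $f$ and truncates or shifts $c$. So the distributions in the theorem form a class closed under conditioning, and so do those among them for which $|S|$ is constant. By part (i) and Theorem~\ref{thm:FM}, the latter are negatively associated.

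Write $\nu^d$ for the distribution \eqref{eq:nu}. Suppose that $\nu^d$ is defined and $d<n$. By monotonicity $\nu^{d+1}$ is defined too. Extend $f$ to $[n+1]$ by $S\mapsto f(S\cap[n])$, and consider the distribution on sets of size $d+1$ with field $(\lambda,1)$. The law of $S\cap[n]$ is $\nu^d$ given $X_{n+1}=1$, and it is $\nu^{d+1}$ given $X_{n+1}=0$. Negative association gives $\E_{\nu^d}g\leq\E_{\nu^{d+1}}g$ for all increasing $g$. This is (iii).

Now let $c$ be arbitrary. By (iii), $\E[g\mid|S|=k]$ is non-decreasing in $k$ for increasing $g$, so $\Cov(|S|,g)\geq0$. A second application of Theorem~\ref{thm:FM} gives (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
The ``if'' directions follow from Theorem~\ref{thm:NA}.

For (i), fix distinct $i,j,k$ and a set $\tau$ avoiding them. Let $f(S)=1$ if $S$ meets $\{i,j\}$, and $f(S)=0$ otherwise. Condition $f\mu$ on $S\setminus\{i,j,k\}=\tau$, and let the fields $\lambda_i=\lambda_j$ tend to zero. In the limit $X_i+X_j=1$. The covariances of $X_k$ with $X_i$ and with $X_j$ are non-positive and sum to zero, so they vanish. This means that
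\[
\frac{\mu(\tau+i)}{\mu(\tau+j)}=\frac{\mu(\tau+k+i)}{\mu(\tau+k+j)} .
\]
Hence this ratio does not depend on $\tau$, and $\mu(S)/\prod_{i\in S}\mu(\{i\})$ is a function $c_{|S|}$ of $|S|$. Taking $f=1$ and conditioning on all but two coordinates gives $c_kc_{k+2}\leq c_{k+1}^2$.

For (ii), conditioning on all coordinates except $i,j$ gives
\[
(f(\tau)+t)(f(\tau+i+j)+t)\leq(f(\tau+i)+t)(f(\tau+j)+t).
\]
Dividing by $t$ and letting $t\to\infty$ gives submodularity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:SCP}]
By negative association, the law of $S-i$ given $X_i=1$ is stochastically dominated by the law of $S'$. Strassen's theorem gives (i). The same holds after any conditioning, which is the stochastic covering property. So (ii) is the concentration theorem of Pemantle and Peres \cite{PP14}.

Under every field, $\Cov(X)$ has non-positive off-diagonal entries, and its rows sum to zero because $|S|$ is constant. It is therefore a graph Laplacian, so $\Cov(X)\preceq2\diag(\Var X_i)\preceq2\diag(\E X)$. Now (iii) follows from \eqref{eq:FLC}.
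\end{proof}

\section{Spectral Gap of the Down-Up Walk}\label{sec:gap}

In this section and the next we assume $f>0$. The general case follows by applying the results to $f+\eta$ and letting $\eta\to0$. Indeed, $\Var_\nu(g)$ and $\cV_\nu(g)$ are continuous in $\nu$, and so are the transition probabilities out of each set in the support.

Put $w_v=f(\{v\})$, and order the ground set so that $w_1\geq\dots\geq w_n$. The first element of a set controls the effect of all the others:
\begin{equation}\label{eq:double}
f(T+v)\leq f(T)+w_v\leq2f(T)\qquad\text{whenever }T\neq\emptyset\text{ and }v>\min T .
\end{equation}
We will condition on the first element. The following lemma, proved by a ground state transformation, handles the conditional distributions.

\begin{lemma}\label{lem:tilt}
Let $\mu$ be a log-concave distribution on sets of size $k\geq1$. Let $h>0$ be monotone submodular, with $h(T+v)\leq2h(T)$ for all $T$ and $v$. If $\pi$ is proportional to $h\mu$, then $\Var_\pi(g)\leq(2+\sqrt2)\,\cV_\pi(g)$ for all $g$.
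\end{lemma}

\begin{proof}
Scale $h$ so that $\pi=h\mu$, and put $\phi=\sqrt h$. Subtract a constant from $g$ so that $\E_\mu[\phi g]=0$. By Theorem~\ref{thm:LC},
\begin{equation}\label{eq:ground}
\E_\pi g^2=\Var_\mu(\phi g)\leq\sum_{|T|=k-1}\mu[T]\Var_{\mu_T}(\phi g).
\end{equation}
Fix $T$, and let $\bar\phi=\E_{\mu_T}\phi$. For every real $b$,
\[
\Var_{\mu_T}(\phi g)=\E_{\mu_T}[\phi(\phi-\bar\phi)g^2]+\bar\phi\,\E_{\mu_T}[\phi(g-b)^2]-\bigl(\E_{\mu_T}[\phi(g-b)]\bigr)^2 .
\]
Take $b=\E_{\pi_T}g$ and drop the last term. Since $\phi(T)\leq\bar\phi\leq\sqrt2\,\phi(T)\leq\sqrt2\,\phi(S)$ for all $S\supset T$, we obtain
\[
\mu[T]\Var_{\mu_T}(\phi g)\leq\pi[T]\,\E_{\pi_T}\Bigl[\Bigl(1-\frac{\phi(T)}{\phi(S)}\Bigr)g^2\Bigr]+\sqrt2\,\pi[T]\Var_{\pi_T}(g).
\]

For $u\in S$ let $r_u=1-h(S-u)/h(S)$. Then $0\leq r_u\leq1/2$, and $\sum_ur_u\leq1$ by Fact~\ref{fact:self}. By convexity, $1-\sqrt{1-r}\leq(2-\sqrt2)r$ on $[0,1/2]$. Therefore $\sum_{u\in S}(1-\phi(S-u)/\phi(S))\leq2-\sqrt2$. Summing over $T$ with \eqref{eq:sum}, we get from \eqref{eq:ground} that
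\[
\E_\pi g^2\leq(2-\sqrt2)\,\E_\pi g^2+\sqrt2\,\cV_\pi(g).
\]
Rearrange, and use $\Var_\pi(g)\leq\E_\pi g^2$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:mix}]
Define $\bar g(T)=\E_{\nu_T}g$ and
\[
\delta(S)=\Bigl(\sum_{u\in S}\bigl(g(S)-\bar g(S-u)\bigr)^2\Bigr)^{1/2}.
\]
By \eqref{eq:sum}, $\cV_\nu(g)=\E\delta^2$. Let $I=\min S$. We bound the two terms of $\Var(g)=\E\Var(g\mid I)+\Var(\E[g\mid I])$ separately.

Given $I=i$, the set $A=S-i$ is a $(d-1)$-subset of $\{i+1,\dots,n\}$. Its law $\pi$ is proportional to $h(A)\lambda^A$, where $h(A)=f(A+i)$. By \eqref{eq:double}, Lemma~\ref{lem:tilt} applies. A variance is at most the mean square deviation from any constant, so $\cV_\pi(g(\cdot+i))\leq\E[\delta^2\mid I=i]$. Hence
\begin{equation}\label{eq:within}
\E\Var(g\mid I)\leq(2+\sqrt2)\,\E\delta^2 .
\end{equation}

Put $s_i=\Pr[I=i]$ and $q_i=\Pr[I\geq i]$. Revealing the events $I=1,I=2,\dots$ in turn gives the martingale decomposition
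\[
\Var(\E[g\mid I])=\sum_{i=1}^{n-d}\frac{s_iq_{i+1}}{q_i}\bigl(\E[g\mid I=i]-\E[g\mid I>i]\bigr)^2 .
\]
Apply Corollary~\ref{cor:SCP}(i) to the restriction of $f$ to $\{i,\dots,n\}$. It couples $S\sim\nu(\cdot\mid I=i)$ with $S'\sim\nu(\cdot\mid I>i)$ so that both sets contain $T=S-i$. Comparing $g(S)$ and $g(S')$ with $\bar g(T)$ gives $|g(S)-g(S')|\leq\delta(S)+\delta(S')$. By the triangle inequality in $\ell^2$ and $q_{i+1}\leq q_i$,
\begin{equation}\label{eq:between}
\sqrt{\Var(\E[g\mid I])}\leq\Bigl(\sum_is_i\,\E[\delta\mid I=i]^2\Bigr)^{1/2}+\Bigl(\sum_i\frac{s_iq_{i+1}}{q_i}\,\E[\delta\mid I>i]^2\Bigr)^{1/2}.
\end{equation}

Let $G:(0,1]\to\R_{\geq0}$ equal $\E[\delta\mid I=i]$ on the interval $(q_{i+1},q_i]$, and let $H(t)=\frac1t\int_0^tG$. The first term in \eqref{eq:between} is at most $\|G\|_2$, and $\|G\|_2^2\leq\E\delta^2$. On $(q_{i+1},q_i]$ we have $H(t)\geq\frac{q_{i+1}}t\,\E[\delta\mid I>i]$. Moreover,
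\[
\int_{q_{i+1}}^{q_i}\frac{q_{i+1}^2}{t^2}\,dt=\frac{s_iq_{i+1}}{q_i}.
\]
So the second term in \eqref{eq:between} is at most $\|H\|_2$, which is at most $2\|G\|_2$ by Hardy's inequality. Thus $\Var(\E[g\mid I])\leq9\,\E\delta^2$. Together with \eqref{eq:within}, this gives $\Var(g)\leq(11+\sqrt2)\,\cV_\nu(g)\leq13\,\cV_\nu(g)$.
\end{proof}

\section{Mixing Time from an Arbitrary Starting Set}\label{sec:mix}

The walk passes through three stages. Negative association brings its density with respect to $\nu$ down to $d!$. An entropy inequality brings most of the mass to density $d^{O(1)}$. The spectral gap then finishes the job.

For the first stage, store the current set in $d$ labeled positions. Each step chooses a uniformly random position and resamples its content.

\begin{lemma}\label{lem:warm}
Fix the starting set and a sequence of chosen positions in which every position occurs. After these steps, the law $\rho$ of the current set satisfies $\rho\leq d!\,\nu$.
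\end{lemma}

\begin{proof}
Let $U$ be the set of elements in the positions not yet chosen. We show by induction that every arrangement of a set $S$ in the positions has probability at most $\nu(S)/\nu[U]$. This holds at the start, and at the end $U=\emptyset$, which gives the lemma.

Consider an arrangement after the next step. Let $v$ be its element in the resampled position and $T$ the set of its other elements. If that position was chosen before, the arrangement has probability at most
\[
\sum_{u\notin T}\frac{\nu(T+u)}{\nu[U]}\cdot\frac{\nu(T+v)}{\nu[T]}=\frac{\nu(T+v)}{\nu[U]} .
\]
Otherwise the position held some $e\in U$. We may assume $U-e\subseteq T$ and $e\notin T$, since otherwise the probability is zero. The probability is then at most
\[
\frac{\nu[T+e]}{\nu[U]}\cdot\frac{\nu(T+v)}{\nu[T]} .
\]
Negative association of $\nu_{U-e}$ gives $\nu[T+e]/\nu[T]\leq\nu[U]/\nu[U-e]$. So the last display is at most $\nu(T+v)/\nu[U-e]$.
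\end{proof}

For the second stage we compare $f$ with a linear function. The standard comparison loses a multiplicative factor $d$. The next lemma replaces it by an additive loss of $O(\log d)$.

\begin{lemma}\label{lem:entropy}
For every distribution $\rho$ on sets of size $d$,
\[
\cD(\rho\|\nu)\leq5\,\cH_\nu(\rho)+2\log d+6 .
\]
\end{lemma}

\begin{proof}
Let $\ell(S)=\sum_{v\in S}w_v$ and $R=\ell/f$. By Fact~\ref{fact:self}, $1\leq R\leq d$ on non-empty sets of size at most $d$. Let $\nu'$ be proportional to $R\nu$, that is, to $\ell(S)\lambda^S$. It is log-concave by Theorem~\ref{thm:AO}. Since $\nu'\leq d\nu$, Theorem~\ref{thm:LC} gives
\begin{equation}\label{eq:compare}
\cD(\rho\|\nu)\leq\cD(\rho\|\nu')+\log d\leq\cH_{\nu'}(\rho)+\log d .
\end{equation}
For $|T|=d-1$ put $\bar R(T)=\E_{\nu_T}R$. Then $\nu'_T(S)=\nu_T(S)R(S)/\bar R(T)$, so by \eqref{eq:sum},
\begin{equation}\label{eq:split}
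\cH_{\nu'}(\rho)-\cH_\nu(\rho)=\E_\rho\sum_{u\in S}\log\frac{R(S-u)}{R(S)}+\sum_T\rho[T]\log\frac{\bar R(T)}{R(T)} .
\end{equation}

In the first sum, the element $u=\min S$ contributes at most $\log d$. For any other $u$, the number $r_u=1-f(S-u)/f(S)$ is at most $1/2$ by \eqref{eq:double}. As $\ell$ is monotone, $u$ contributes at most $-\log(1-r_u)\leq2r_u$. By Fact~\ref{fact:self}, the first sum is at most $\log d+2$.

For the second sum, fix $T$ and define $\xi_T(T+v)=w_v/\ell(T+v)\in[0,1]$. We have $R(T+v)\leq R(T)+w_v/f(T+v)$. Using $f(T+v)\geq\max\{w_v,f(T)\}$ and $R(T)\geq1$, we get
\[
\frac{R(T+v)}{R(T)}\leq1+\min\Bigl\{1,\frac{w_v}{\ell(T)}\Bigr\}\leq1+2\,\xi_T(T+v).
\]
Hence $\log(\bar R(T)/R(T))\leq2\,\E_{\nu_T}\xi_T$. The variational formula for relative entropy, together with $e^{-x}\leq1-x/2$ on $[0,1]$, gives
\[
\cD(\rho_T\|\nu_T)\geq-\E_{\rho_T}\xi_T-\log\E_{\nu_T}e^{-\xi_T}\geq-\E_{\rho_T}\xi_T+\tfrac12\,\E_{\nu_T}\xi_T .
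\]
Finally, \eqref{eq:sum} shows that $\sum_T\rho[T]\,\E_{\rho_T}\xi_T=\E_\rho\sum_{u\in S}w_u/\ell(S)=1$. So the second sum in \eqref{eq:split} is at most $4\,\cH_\nu(\rho)+4$. Substituting both bounds into \eqref{eq:compare} proves the lemma.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:mix}]
It suffices to treat $\epsilon=1/4$. After $\lceil d\log(12d)\rceil$ steps, every position has been chosen with probability at least $11/12$. By Lemma~\ref{lem:warm}, the law $\rho_1$ of the walk conditioned on this event satisfies $\cD(\rho_1\|\nu)\leq d\log d$.

Put $K=2\log d+6$. By \eqref{eq:step} and Lemma~\ref{lem:entropy}, every $\rho$ satisfies
\[
\cD(\rho P\|\nu)-K\leq\Bigl(1-\frac1{5d}\Bigr)\bigl(\cD(\rho\|\nu)-K\bigr).
\]
After $\lceil5d\log d\rceil$ further steps, $\rho_1$ therefore becomes a law $\rho_2$ with $\cD(\rho_2\|\nu)\leq K+\log d$. Since $x\log x\geq-1$, the positive part of $\log(\rho_2/\nu)$ has $\rho_2$-expectation at most $L=3\log d+7$. By Markov's inequality, the event $\rho_2/\nu\leq e^{12L}$ has $\rho_2$-probability at least $11/12$. Let $\rho_3$ be $\rho_2$ conditioned on this event, so that $\rho_3\leq2e^{12L}\nu$.

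As $P$ is positive semidefinite with spectral gap at least $1/(13d)$,
\[
\|\rho_3P^t-\nu\|_{\rm TV}\leq e^{6L}e^{-t/(13d)} .
\]
This is at most $1/12$ for some $t=O(d\log d)$. The two conditionings cost at most $1/12$ each, so the total error is at most $1/4$.
\end{proof}

\section{Negative Results}

We first show that the hypotheses of Theorem~\ref{thm:intro}(i) cannot be relaxed in the obvious ways.

\begin{proposition}
For $d=2$ and $\lambda=(1,\dots,1)$, two elements can be positively correlated in each of the following cases.
\begin{enumerate}
\item[(i)] $f$ is non-negative and submodular, but not monotone.
\item[(ii)] $f$ is a maximum of two linear functions with non-negative weights.
\item[(iii)] $f=\ell^\alpha$ for a linear $\ell$ with non-negative weights, where $\alpha>1$ is given.
\item[(iv)] $f$ is a coverage function, and $S$ is restricted to the bases of a partition matroid.
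\end{enumerate}
\end{proposition}

\begin{proof}
At the all-ones vector, $\Delta_{12}p_f^{(2)}$ equals
\[
\Bigl(\sum_{b\geq3}f(\{1,b\})\Bigr)\Bigl(\sum_{b\geq3}f(\{2,b\})\Bigr)-f(\{1,2\})\sum_{3\leq b<b'}f(\{b,b'\}).
\]
For (i), take $n=4$ and $f=1+X_1-X_2$, which gives $-1$. For (ii), take $n=5$ and $f=\max\{X_1+X_2,\,X_3+X_4+X_5\}$, which gives $9-12$. For (iii), take $n=N+2$ and weights $0,N,1,\dots,1$. This gives $N^2(N+1)^\alpha-(2N)^\alpha\binom N2$, which is negative for large $N$.

For (iv), let $f=\max\{X_1,X_4\}$, and let a basis consist of one element of $\{1,3\}$ and one of $\{2,4\}$. The distribution is uniform on $\{1,2\},\{1,4\},\{3,4\}$, and $\Cov(X_1,X_2)=1/9$.
\end{proof}

In the last example, the fields $\lambda_2=\lambda_3\to\infty$ make $\{1,4\}$ a bottleneck, and the spectral gap tends to zero. So Theorem~\ref{thm:mix} also fails under a matroid constraint.

Next, Theorem~\ref{thm:NA} cannot be derived from real stability, even for coverage functions.

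\begin{proposition}
There is a coverage function $f$ for which $p_f^{(3)}$ is not real stable.
\end{proposition}

\begin{proof}
Let $n=18$ and $f=\max\{X_1,\dots,X_9\}$. Set the first nine variables to $x$ and the others to $1$. For a real stable polynomial the result would be real-rooted. It equals $84x^3+324x^2+324x$, which has two non-real roots.
\end{proof}

Finally, we determine exactly how badly log-concavity can fail in degree two, the degree of the counterexample in \cite{AO23}.

\begin{proposition}\label{prop:78}
For every monotone submodular $f\geq0$, the function $p_f^{(2)}(z^{7/8})$ is log-concave. No exponent larger than $7/8$ has this property.
\end{proposition}

\begin{proof}
By taking limits we may assume $f>0$. Fix a field, and put $W_{ij}=\nu(\{i,j\})$ for $i\neq j$ and $W_{ii}=0$. The row sums of $W$ are $m_i=\E X_i$, and $\Cov(X)=\diag(m)+W-mm^\top$. By \eqref{eq:FLC}, it suffices to show that the second eigenvalue $\theta$ of $\diag(m)^{-1}W$ is at most $1/7$. Assume $\theta>0$. Write a corresponding eigenvector as $u-v$, where $u,v\geq0$ are non-zero and have disjoint supports. Let $W(u,v)=u^\top Wv$.

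Draw $i,i'$ with probabilities proportional to $\lambda_iu_i$, and $j,j'$ with probabilities proportional to $\lambda_jv_j$, all independently. Monotonicity and submodularity give
\[
f(\{i,i'\})+f(\{j\})\leq f(\{i,j\})+f(\{i',j\}),\qquad f(\{j,j'\})\leq f(\{j\})+f(\{j'\}).
\]
Hence $\E f(\{i,i'\})+\frac12\E f(\{j,j'\})\leq2\,\E f(\{i,j\})$. Add the same inequality with the two sides exchanged, and apply the AM--GM inequality. We obtain
\begin{equation}\label{eq:43}
\sqrt{W(u,u)W(v,v)}\leq\tfrac43\,W(u,v).
\end{equation}

Let $A$ and $B$ be the sums of $W_{ij}u_i^2$ and of $W_{ij}v_j^2$ over the pairs with $u_iv_j>0$. By Cauchy--Schwarz, $\sqrt{AB}\geq W(u,v)$. Pairing the eigenvalue equation with $u$ gives
\[
W(u,u)-W(u,v)=\theta\sum_im_iu_i^2\geq\theta\bigl(W(u,u)+A\bigr).
\]
So $(1-\theta)W(u,u)\geq W(u,v)+\theta A$, and likewise $(1-\theta)W(v,v)\geq W(u,v)+\theta B$. Multiplying these and using Cauchy--Schwarz again,
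\[
(1-\theta)\sqrt{W(u,u)W(v,v)}\geq(1+\theta)\,W(u,v).
\]
With \eqref{eq:43} this gives $\frac43(1-\theta)\geq1+\theta$, that is, $\theta\leq1/7$.

For sharpness, split the ground set into two halves of size $N$. Let $f$ equal $0$ on the empty set, $2$ on singletons, $3$ on pairs that meet both halves, and $4$ on all other sets. The marginals at sets of size $0$, $1$, $2$ and at least $3$ lie in $\{2\}$, $\{1,2\}$, $\{0,1\}$ and $\{0\}$ respectively, so $f$ is monotone submodular. Under the all-ones field, the vector equal to $\pm1$ on the two halves has eigenvalue $(N-4)/(7N-4)$, which tends to $1/7$.
\end{proof}

When $N=q+1$ for a prime power $q$, the last example is the rank function of the lines on a hyperbolic quadric in $\mathbb P^3(\mathbb F_q)$. It is therefore a multiple of a joint entropy function, and $p_f^{(2)}$ is not log-concave for $q\geq4$. So joint entropies are not always coverage functions, contrary to a proposition in \cite{AO23}. The multivariate mutual informations used there as weights can be negative. Theorem~\ref{thm:mix} shows that $O(d\log d)$ mixing holds for entropies nonetheless.

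By Corollary~\ref{cor:SCP} and Proposition~\ref{prop:78}, the largest exponent that works in all degrees lies in $[1/2,7/8]$. We leave its value open.

\end{document}
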